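# Explaining the Normalized Clustering Coefficient of a Growing Network via Its Non-Backtracking Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized clustering coefficient of Li, Yu and Jing is essentially the sum of the cubes of the non-backtracking eigenvalues of a network, each divided by the mean excess degree. In a block model, its value comes from finitely many real eigenvalues, one per community. We ask which eigenvalues produce its value in the LCD model of preferential attachment. We prove that there are infinitely many, that all but one are non-real, and that in the limit they lie on a circle. Each is determined, up to an additive error tending to zero, by the numbers of edges and triplets. We also prove that the normalized clustering coefficient is asymptotically normal in this model, because the normalization cancels the leading fluctuation of the triangle count.

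## 1 Introduction

Counts of small subgraphs are among the cheapest summaries of a large network. Li, Yu and Jing [1] combined the densities of triangles, triplets and edges into the normalized clustering coefficient $\hat\rho=\hat T\hat E^3/\hat V^3$. They observed that it is close to 1 under the Erdős–Rényi model, above 1 under the assortative degree-corrected block model (DCBM), and below 1 under the LCD model.

The first two observations have a spectral explanation. Consider a simple graph with $N$ nodes, degrees $d_i$ and $\Delta$ triangles. Its *non-backtracking matrix* $B$ is indexed by directed edges, with $B_{(i,j),(k,l)}=1$ if $j=k$ and $l\ne i$, and 0 otherwise. Its mean excess degree is
$$\hat\nu=\frac{\sum_i d_i(d_i-1)}{\sum_i d_i}=(N-2)\frac{\hat V}{\hat E}.$$
Since $\operatorname{tr}B^3=6\Delta$,
$$\hat\rho=\frac{(N-2)^2}{N(N-1)}\cdot\frac{6\Delta}{\hat\nu^3}=\frac{(N-2)^2}{N(N-1)}\sum_{\lambda\in\operatorname{spec}B}\Big(\frac{\lambda}{\hat\nu}\Big)^3. \tag{1}$$
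Under the DCBM, the leading eigenvalue contributes 1 and the communities contribute the excess. The LCD model has no planted communities, so it is natural to ask which eigenvalues give it a different value. This paper determines them.

In related work, the outlying eigenvalues of $B$ have been found for sparse Erdős–Rényi graphs and block models [2], for the DCBM [3], and for configuration models with bounded degrees [4]. In those models they are real and finite in number, and the largest is asymptotic to $\hat\nu$. For preferential attachment, the adjacency spectrum has been studied [5], but we know of no earlier determination of the non-backtracking outliers. The ratio $(m+1)/(m-1)$ in our answer appears in Riordan's work on percolation in the LCD model [6]. Bollobás and Riordan [7] computed the first-order counts of triangles and triplets. For a sequential variant of the model, Dey and Terlov [8] recently proved that the triangle count has non-Gaussian fluctuations of order $\log^2N$, caused by a hidden random environment. They also showed that the remaining fluctuations have variance of order $\log^3N$.

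Our contributions, for the LCD model with $m\ge2$ edges per node, are the following.

- We find the limit of the rescaled characteristic polynomial of $B$, with the optimal rate of convergence.
- We locate all eigenvalues of $B$ of order $\log N$, each up to an additive $o(1)$.
- We prove a central limit theorem for $\hat\rho$ and correct the limiting constant stated in [1].

Section 2 states the results, Section 3 gives two applications, and Section 4 concludes. All proofs are in Appendix A.

## 2 The spectrum behind the normalized clustering coefficient

The first two subsections recall known results for comparison. They are not used in the proofs.

### 2.1 Under the Erdős–Rényi model

If the mean degree $d>1$ is fixed, then with high probability one eigenvalue of $B$ is $d+o(1)$ and the others have modulus at most $\sqrt d+o(1)$ [2]. Since $\hat\nu\to d$, the single outlier accounts for the population value $\rho=1$.

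### 2.2 Under the DCBM

With $K$ balanced communities and in-out-ratio $r$, the population value computed in [1] can be rewritten as
$$\rho=1+(K-1)\mu^3,\qquad \mu=\frac{r-1}{r+K-1}. \tag{2}$$
For $K=2$ and bounded degree corrections, above the detection threshold, the outliers of $B/\hat\nu$ converge to $1$ and $\mu$ [3].

### 2.3 Under the LCD model

For $m=1$, node $n$ sends one edge. It goes to a node $j<n$ with probability $d_j/(2n-1)$, where $d_j$ is the current degree, and to $n$ itself with probability $1/(2n-1)$. For general $m$, run this process for $mN$ steps and merge consecutive groups of $m$ nodes [9]. As $\hat\rho$ is defined for simple graphs, we then delete loops and merge parallel edges.

Throughout, $m\ge2$ is fixed and $N\to\infty$. Define
$$\hat L=\frac{2(\hat\nu+2)}{m+1},\qquad \zeta_k=\log\frac{m+1}{m-1}+2\pi\mathrm ik\quad(k\in\mathbb Z),$$
$$F(z)=\frac{m+1-(m-1)e^z}{2}\,\exp\Big(\frac{m-1}{2}z+\frac{m^2-1}{8}z^2\Big).$$
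The zeros of $F$ are the $\zeta_k$, and they are simple. The statistic $\hat L$ measures the logarithmic age of the network, with a random offset due to the early nodes.

**Proposition 1.** *$\hat L-\log N$ converges in distribution to a random variable $\xi$ without atoms.*

Our main result describes the spectrum in terms of $\hat L$.

**Theorem 1.** *For every $R>0$,*
$$\sup_{|z|\le R}\big|\det(I-zB/\hat L)-F(z)\big|=O_{\mathbb P}\big((\log N)^{-3/2}\big).$$
*For every fixed $k_0\ge0$, the $2k_0+1$ eigenvalues of $B$ of largest modulus are simple with probability tending to one, and they can be labelled so that*
$$\lambda_k=\frac{\hat L}{\log\frac{m+1}{m-1}+2\pi\mathrm ik}+O_{\mathbb P}\big((\log N)^{-1/2}\big),\qquad |k|\le k_0 .$$

Away from the origin, the spectrum of $B/\hat\nu$ therefore converges to the points
$$\mu_k=\frac{2}{(m+1)\zeta_k},\qquad k\in\mathbb Z.$$
They lie on the circle with diameter $[0,\mu_0]$. Since $\zeta_0>2/m$, we have $\mu_0<1$: the mean excess degree overestimates the spectral radius by a constant factor. For $m=2$, $\mu_0\approx0.607$. Moreover, $\lambda_k-(\log N)/\zeta_k$ converges to $\xi/\zeta_k$ jointly in $k$, so one random variable drives all the outliers.

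The mechanism is as follows. A weighted generating function of non-backtracking walks, viewed in the time $s\approx\log n/\log N$, follows the Riccati equation
$$\partial_sx=\tfrac z2(1+x)\big(m+1+(m-1)x\big),\qquad x(0)=0. \tag{3}$$
Its solution blows up when $zs=\zeta_k$. To find the eigenvalues we must continue past these blow-ups, and we do so by inserting a rank-one perturbation that is removed at the end. Reading outliers from a limiting characteristic polynomial is an idea from [10, 11]. Following a resolvent up to a stopping time is familiar from random matrix theory; see [12].

We will see that
$$\sum_{k\in\mathbb Z}\mu_k^3=\rho_m:=\frac{m(m-1)}{(m+1)^2}.$$
The next theorem gives the fluctuations of $\hat\rho$ near this value.

**Theorem 2.** *Let $\tilde\rho=\rho_m(1+2/\hat\nu)^3$. Then*
$$\frac{\sqrt\Delta\,(\hat\rho-\tilde\rho)}{\tilde\rho}\rightsquigarrow N(0,1).$$
*With deterministic centering,*
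$$(\log N)^{3/2}\Big(\hat\rho-\rho_m-\frac{12\rho_m}{(m+1)\log N}\Big)\rightsquigarrow N\Big(0,\frac{48m(m-1)}{(m+1)^5}\Big).$$

Both $\Delta$ and $\hat\nu^3$ have relative fluctuation $3\xi/\log N$, and these cancel in (1). Theorem 2 also shows that the rate for the determinant in Theorem 1 is optimal, because its coefficient of $z^3$ is $-2\Delta/\hat L^3$.

Theorem 2 of [1] gives $\frac34\rho_m$ as the limit of $\mathbb E\hat\rho$, which is incompatible with Theorem 2 above by Fatou's lemma. The discrepancy is arithmetical: inserting the counts of [7] into (1) gives $\rho_m$.

## 3 Applications

### 3.1 Checking the LCD model from one network

Reject the LCD model when $\sqrt\Delta\,|\hat\rho/\tilde\rho-1|$ exceeds the $1-\alpha/2$ quantile of the standard normal law. By Theorem 2, this test has asymptotic level $\alpha$. It uses only the numbers of nodes, edges, triplets and triangles, and does not require the law of $\xi$. If $m$ is unknown, the integer nearest to the number of edges per node equals $m$ with probability tending to one.

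### 3.2 Networks clustering

Formula (2) remains valid for $r<1$, and with $K=2$ it then takes every value in $(0,1)$. So a disassortative block model can match the LCD value of $\rho$. Higher powers of the same spectrum tell the two apart.

**Proposition 2.** *For each fixed $j\ge3$, $\operatorname{tr}B^j/\hat\nu^j\to\sum_k\mu_k^j$ in probability. The limit is $\rho_m$ for $j=3$, and for $j=4$ it is*
$$\frac{(m-1)(3m^2-1)}{3(m+1)^3}<1.$$

Here $\operatorname{tr}B^4$ is eight times the number of 4-cycles. The corresponding population value under the balanced DCBM is $1+(K-1)\mu^4\ge1$, for every $r$.

## 4 Conclusion

In the LCD model, the normalized clustering coefficient is the third power sum of infinitely many eigenvalues on a circle. The ratio $\hat V/\hat E$ used to normalize it also removes the leading randomness from each of these eigenvalues.

The convergence is logarithmic. For $N=10^6$, the formula gives a modulus of only about 2 for the first non-real pair, so we do not claim that the circle is visible at practical sizes. We also leave open the finer description of the eigenvalues of order $o(\log N)$.

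## Appendix A

### Preliminaries

We use the construction of the LCD model in [9]. Let $\gamma_1<\gamma_2<\cdots$ be a rate-one Poisson process on $(0,\infty)$, and put
$$R_k=\sqrt{\gamma_k/m},\qquad W_0=0,\quad W_n=R_{mn},\qquad w_n=W_n-W_{n-1}.$$
For each $k\le mN$, independently choose a uniform point of $(0,R_k)$. Edge $k$ joins node $\lceil k/m\rceil$ to its *target*, the node $j$ for which $(W_{j-1},W_j]$ contains this point. (In [9] the $R_k^2$ are uniform order statistics, which differs only by a common scale factor.)

Let $S_n\subset\{1,\dots,n-1\}$ be the set of older neighbours of $n$. Given $\gamma$, these sets are independent, and $|S_n|\le m$. With $k,k'$ ranging over the edges sent by $n$, put
$$p_n=\sum_k\frac1{R_k},\qquad q_n=\sum_{k\ne k'}\frac1{R_kR_{k'}},\qquad t_n=\frac{4m}{m+1}\sum_{j\le n}w_j^2,\qquad L=t_N .$$

**Lemma 1.** *Almost surely, $R_k=\sqrt n\,(1+O(n^{-1/3}))$ for $n=\lceil k/m\rceil$, and $w_n=O(n^{-1/2}\log(n+1))$. Moreover, each of the sequences*
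$$t_n-t_{n-1},\qquad \frac{2p_nw_n}{m},\qquad\frac{q_n}{m(m-1)} \tag{4}$$
*has the form $1/n+\varepsilon_n$, where $\sum\varepsilon_n$ converges and $\sum_{j\ge n}\varepsilon_j=O(n^{-1/4})$.*

*Proof.* The variables $\chi_n=\gamma_{mn}-\gamma_{m(n-1)}$, with $\gamma_0=0$, are independent Gamma$(m)$. Almost surely $\gamma_k=k+O(k^{2/3})$ and $\chi_n=O(\log(n+1))$. Also $w_n=\chi_n/(m(W_n+W_{n-1}))$. This proves the first two claims.

Up to errors $O(n^{-4/3}\log^2(n+1))$, the three sequences are $\chi_n^2/(m(m+1)n)$, $\chi_n/(mn)$ and $1/n$. The series $\sum(\chi_n-m)n^{-3/4}$ and $\sum(\chi_n^2-m(m+1))n^{-3/4}$ have independent centered terms with summable variances, so they converge almost surely. Summation by parts gives the tail bound. ∎

From now on we condition on $\gamma$, and the constants in $O(\cdot)$ and $\lesssim$ may depend on it. Tightness and convergence to a fixed law pass from almost every $\gamma$ to the unconditional model by bounded convergence.

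By Lemma 1, $L-\log N$ converges to a limit $\xi$, and
$$\sum_{n\ge1}\Big(w_n^3+\frac{w_n^2}{\sqrt n}+\frac{w_n}{n}\Big)<\infty,\qquad \sum_{n\le N}\Big(w_n^2+\frac{w_n}{\sqrt n}+\frac1n\Big)\lesssim L .$$
We use these bounds without further comment. For distinct nodes smaller than $n$, Bonferroni's inequalities give
$$\begin{aligned}
\mathbb P(a_1,\dots,a_r\in S_n)&\lesssim\prod_i\frac{w_{a_i}}{\sqrt n},\\
\mathbb P(a\in S_n)&=p_nw_a+O(w_a^2/n),\\
\mathbb P(a,b\in S_n)&=q_nw_aw_b+O\big(w_aw_b(w_a+w_b)n^{-3/2}\big).
\end{aligned}\tag{5}$$
We write $\mathbb E_n$ for expectation given $S_1,\dots,S_{n-1}$.

Let $\mathcal M$ be a martingale in a separable Hilbert space, started at 0. Let $V$ be the sum of the conditional second moments of its increments. The inequalities of Doob and Lenglart [13] give
$$\mathbb E\max\|\mathcal M\|^2\le4\,\mathbb EV,\qquad\mathbb E\max\|\mathcal M\|\le3\,\mathbb EV^{1/2}. \tag{6}$$
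If the increments have norm at most $b$ and $V\le v$, then [14, Theorem 3.4] gives
$$\mathbb P(\max\|\mathcal M\|\ge y)\le2\exp\Big(-\frac{y^2}{2v+2by/3}\Big). \tag{7}$$

### Proof of Proposition 1

We prove the stronger statement
$$\hat L=L+O_{\mathbb P}(N^{-1/4}). \tag{8}$$
Let $I_j$ be the number of edges with target $j$, so that $j$ has degree $m+I_j$ in the multigraph. Since $\sum_jI_j=mN$,
$$\Sigma:=\sum_j(m+I_j)(m+I_j+1)=3m(m+1)N+\sum_jI_j(I_j-1).$$
Each $I_j$ is a sum of independent indicators, and
$$\mathbb EI_j=w_j\big(2m(\sqrt N-\sqrt j)+O(N^{1/6})\big),\qquad\mathbb EI_j(I_j-1)=(\mathbb EI_j)^2+O(w_j^2L).$$
By Lemma 1 and summation by parts,
$$4m^2\sum_{j\le N}w_j^2(\sqrt N-\sqrt j)^2=m(m+1)N(L-3)+O(N^{3/4}).$$
Hence $\mathbb E\Sigma=m(m+1)NL+O(N^{3/4})$.

Removing an edge lowers $\sum I_j(I_j-1)$ by twice the number of other edges with the same target. The Efron–Stein inequality therefore gives
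$$\operatorname{Var}\Sigma\lesssim\sum_{n\le N}\sum_{j\le n}\frac{w_j}{\sqrt n}(1+Nw_j^2)\lesssim N^{3/2}.$$
The expected number of edges deleted in passing to the simple graph is $\lesssim\sum_{n\le N}(w_n/\sqrt n+t_n/n)\lesssim L^2$. Each deletion changes $\sum d_j(d_j+1)$ by $O(\Sigma^{1/2})$. Since $\hat\nu+2=\sum d_j(d_j+1)/\sum d_j$, we obtain (8).

Finally, given $(W_n)_{n\ge2}$, the variable $\xi$ is a constant plus $\frac{4m}{m+1}(W_1^2+(W_2-W_1)^2)$, and $W_1$ has a conditional density. So $\xi$ has no atoms. ∎

### Proof of Theorem 1

We work near an arbitrary fixed point $z_0\in\mathbb C$. After the set-up we prove three lemmas, and then deduce the theorem.

**The limiting flow.** Take $s_0\in(0,1)$ and $\theta\in\mathbb C$. Let $(f,g)$ solve
$$\partial_sf=-\tfrac{m-1}2z(f+g),\qquad\partial_sg=\tfrac{m+1}2z(f+g),\qquad(f,g)(0)=(1,0),$$
with a jump $f\mapsto f-\theta g$ at time $s_0$. Put $f_0(y)=(m+1-(m-1)e^y)/2$. Before the jump $f(s)=f_0(zs)$, and after it
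$$f(s)=f_0(zs)-\theta\,\tfrac{m+1}2(e^{zs_0}-1)\,f_0(z(s-s_0)). \tag{9}$$
Where $f\ne0$, the ratio $x=g/f$ solves (3), with the jump $x\mapsto x/(1-\theta x)$.

Call $(s_0,\theta)$ *admissible* if, for $z=z_0$, the function $f$ has no zero on $[0,1]$, on either side of the jump. For small $s_0$, almost every $\theta$ is admissible. This is clear if $z_0=0$. Otherwise take $|z_0|s_0<\zeta_0$, so that there is no zero before the jump. As $\zeta_0<2\pi$, we have $e^{z_0s_0}\ne1$, so $f_0(z_0s)$ and $f_0(z_0(s-s_0))$ never vanish together. By (9), the inadmissible $\theta$ are values of a smooth function of the real variable $s$, and so form a null set.

Fix an admissible pair, and let $n_0=\min\{n:t_n\ge s_0L\}$. From now on the jump of $f$ and $x$ is placed at $t_{n_0}/L=s_0+o(1)$. There is $\epsilon>0$ such that, for large $N$, $|f|$ is bounded away from zero for $s\in[0,1]$ and $|z-z_0|\le2\epsilon$.

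Let $\mathcal A$ be the Hilbert space of series $h=\sum_{k\ge0}h_k((z-z_0)/\epsilon)^k$, with $\|h\|^2=C_0\sum(1+k)^2|h_k|^2$. For a suitable absolute constant $C_0$, this Sobolev norm is submultiplicative, and
$$\sup_{|z-z_0|\le\epsilon}|h|\le\|h\|\lesssim\sup_{|z-z_0|\le2\epsilon}|h|,$$
where the second bound applies to functions analytic on the larger disc. Thus $x$ is a bounded $\mathcal A$-valued function of $s$, Lipschitz on each side of the jump. All matrices below have entries in $\mathcal A$.

**The random flow.** Put $u=z/L$, so that $\|u\|\lesssim1/L$. For a graph with adjacency matrix $A$ and edge set $E$, put
$$M=\frac{I-uA+u^2\operatorname{diag}(d_i-1)}{1-u^2},\qquad Z=(1-u^2)^{|E|}\det M.$$
The Ihara–Bass formula [15] states that $Z=\det(I-uB)$.

We build $M$ by adding the nodes one at a time. Immediately after step $n_0$ we make one extra step, the *kick*, which subtracts $2m\theta u\,w_iw_j$ from $M_{ij}$ for all $i,j\le n_0$. Let $Z^\theta$ be the resulting final value of $Z$. The kick has rank one, so $Z^\theta$ is affine in $\theta$, and $Z^0=\det(I-zB/L)$.

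In any state in which $M$ is invertible, write $G=M^{-1}$ and $\Gamma=G-I$. These matrices are symmetric.

**Lemma 2.** *Consider step $n$, with $G$ and $\Gamma$ taken just before it. Let $S=S_n$, and define the $S\times S$ matrices*
$$H=\Gamma_{SS},\qquad J=u^2(\mathbf 1\mathbf 1^\top-I),\qquad Q=(I-JH)^{-1}.$$
*If $Q$ exists, then $Z$ is multiplied by $\det(I-JH)$, and $\Gamma$ becomes*
$$\begin{pmatrix}\Gamma+D&y\\y^\top&\delta\end{pmatrix},\qquad D=G_{\cdot S}\,QJ\,G_{S\cdot},\quad y=u\,G_{\cdot S}\,Q\mathbf 1,\quad\delta=u^2\mathbf 1^\top HQ\mathbf 1 .$$

*Proof.* Let $P$ be the matrix whose columns are the unit vectors of $S$. Put $k=|S|$ and $h=1+(k-1)u^2$. The new $M$ is
$$\begin{pmatrix}M+\frac{u^2}{1-u^2}PP^\top&-\frac u{1-u^2}P\mathbf 1\\-\frac u{1-u^2}\mathbf 1^\top P^\top&\frac h{1-u^2}\end{pmatrix}.$$
The Schur complement of the last entry is $M-P(I+J)^{-1}JP^\top$. By the Woodbury identity, its inverse is $G+D$. Its determinant is $\det M\det(I-JH)/\det(I+J)$, and $\det(I+J)=(1-u^2)^{k-1}h$. This gives the claim about $Z$.

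We have $(G+D)P=GPQ(I+J)$ and $(I+J)\mathbf 1=h\mathbf 1$. So the new column of the inverse is $(u/h)(G+D)P\mathbf 1=y$. The new diagonal entry is $(1-u^2+u^2\mathbf 1^\top(I+H)Q\mathbf 1)/h$, which equals $1+\delta$ because $Q=I+JHQ$. ∎

**Good states.** Extend all matrices and vectors by zeros. We introduce two special indices. The index $*$ means that the position is summed against the weights $w_j$. The index $\bullet$ means that the position is left free and measured in the Hilbert space $\ell^2(w;\mathcal A)$. For example,
$$G_{i*}=\sum_jG_{ij}w_j,\qquad\|G_{\bullet*}\|^2=\sum_iw_i\|G_{i*}\|^2,\qquad\|\Gamma_{\bullet\bullet}\|^2=\sum_{i,j}w_iw_j\|\Gamma_{ij}\|^2.$$
The letters $\alpha,\beta$ denote a node, $*$ or $\bullet$.

Put $X=2muG_{**}$ and $\ell=L^{1/100}$. In a state with $n$ nodes we compare $X$ with $x=x(t_n/L)$, taken after the jump if the kick has been made. The state is *good* if $M$ is invertible and

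- **(G1)** $\|\Gamma_{ij}\|\le1$, $\ \|G_{i\bullet}\|\le\ell$ and $\|G_{i*}\|\le\ell$ for all nodes $i,j$;
- **(G2)** $\|\Gamma_{\bullet\bullet}\|\le\ell$, $\ \|G_{\bullet*}\|\le\ell$ and $\sum_jw_j\|\Gamma_{jj}\|\le1$;
- **(G3)** $\|X-x\|\le1/L$.

Put $\ell_\bullet=L^{1/2}$, and $\ell_\alpha=\ell$ for $\alpha\ne\bullet$. In a good state, for every $\alpha$,
$$\max_a\|G_{\alpha a}\|\lesssim\ell,\qquad\|G_{\alpha\bullet}\|\lesssim\ell_\alpha,\qquad\sum_aw_a^2\|G_{\alpha a}\|^2\lesssim\ell^2. \tag{10}$$
For $\alpha=\bullet$, the last two bounds follow by writing $G=I+\Gamma$. Also $\|JH\|\lesssim L^{-2}$, so $Q$ exists and is bounded.

If the state before the kick is good, then $1-\theta X$ has a bounded inverse, by admissibility and (G3). By the Sherman–Morrison formula, the kick acts as
$$G\mapsto G+\frac{2m\theta u}{1-\theta X}G_{\cdot*}G_{*\cdot},\qquad G_{\alpha*}\mapsto\frac{G_{\alpha*}}{1-\theta X},\qquad Z\mapsto(1-\theta X)Z. \tag{11}$$

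**Lemma 3.** *Suppose that the state before step $n$ is good. Put $\eta_n=\ell^2L^{-2}n^{-1}+L^{-1}n^{-5/4}$, so that $\sum_{n\le N}\eta_n\lesssim\ell^2/L$.*

*(a) We have $\|D_{\alpha\beta}\|\lesssim\ell^2L^{-2}$ and*
$$\mathbb E_n\|D_{\alpha\beta}\|^2\lesssim\frac{\ell_\alpha^2\ell_\beta^2}{L^4n},\qquad\|\mathbb E_nD_{\alpha\beta}-u^2q_nG_{\alpha*}G_{*\beta}\|\lesssim\eta_n.$$

*(b) Put $D^0=G_{\cdot S}JG_{S\cdot}$ and $D^1=D-D^0$. Then*
$$\mathbb E_n\|D^0_{jj}\|^2\lesssim\frac{\|G_{j\bullet}\|^4}{L^4n},\qquad\sum_jw_j\big(\|\mathbb E_nD^0_{jj}\|+\mathbb E_n\|D^1_{jj}\|\big)\lesssim\eta_n.$$

*(c) We have $\|y_\alpha\|\lesssim L^{-1}\max_a\|G_{\alpha a}\|$, $\ \|\delta\|\lesssim L^{-2}$, $\ \mathbb E_n\|\delta\|\lesssim\ell L^{-2}n^{-1/2}$, and*
$$\mathbb E_n\|y_\alpha\|^2\lesssim\frac{\ell_\alpha^2}{L^2\sqrt n},\qquad\|\mathbb E_ny_\alpha-up_nG_{\alpha*}\|\lesssim\ell_\alpha\Big(\frac1{Ln}+\frac\ell{L^3\sqrt n}\Big).$$

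*(d) Put $Y=\sum_{a\ne b\in S}\Gamma_{ab}$. Then $\mathbb E_n\|\log\det(I-JH)+u^2Y\|\lesssim\ell^2L^{-4}n^{-1}$ and*
$$\mathbb E_n\|Y\|^2\lesssim\frac{\|\Gamma_{\bullet\bullet}\|^2}n,\qquad\|\mathbb E_nY-q_n\Gamma_{**}\|\lesssim\frac1n\sum_jw_j\|\Gamma_{jj}\|+\frac{\ell}{n^{5/4}}.$$

*Proof.* For a nonnegative sequence $(\phi_a)_{a<n}$, put $|\phi|^2=\sum w_a\phi_a^2$. By Cauchy–Schwarz,
$$\sum w_a\phi_a\lesssim n^{1/4}|\phi|,\qquad\sum w_a^2\phi_a\lesssim|\phi|. \tag{12}$$
Write $h_{ij}=\|\Gamma_{ij}\|\le1$. By (G2), $\sum w_iw_jh_{ij}\lesssim\ell\sqrt n$. Define
$$\omega^2=\sum_{i\ne j\in S}(h_{ij}^2+h_{ii}h_{jj}),\qquad\tau=\sum_{i,j\in S}h_{ij},\qquad\tau_{ab}=\sum_{i,j\in S\setminus\{a,b\}}h_{ij}.$$
Then (5) and (G2) give
$$\mathbb E_n\omega^2\lesssim\frac{\ell^2}n,\qquad\mathbb E_n\tau^2\lesssim\mathbb E_n\tau\lesssim\frac\ell{\sqrt n},\qquad\mathbb E_n[\tau_{ab}\mathbf 1_{a,b\in S}]\lesssim\frac\ell{\sqrt n}\prod_{j\in\{a,b\}}\frac{w_j}{\sqrt n}. \tag{13}$$

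Let $T=QJ-J=JHJ+JH(QJ)HJ$. We claim that
$$\|T_{ab}\|\lesssim L^{-4}(\omega+\tau_{ab})\quad(a\ne b),\qquad\|T_{aa}\|\lesssim L^{-4}\Big(\tau_{aa}+\sum_{i\in S\setminus\{a\}}h_{ai}^2\Big).$$
Since $J$ has zero diagonal, $L^4\|T_{ab}\|$ is at most a constant times a sum of terms of two kinds: $h_{ij}$ with $i\ne a$ and $j\ne b$, and $h_{ij}h_{i'j'}$ with $i\ne a$ and $j'\ne b$.

Suppose $a\ne b$. A term with an off-diagonal factor, or with two different diagonal factors, is at most $\omega$. Any other term involves a single node, which lies outside $\{a,b\}$, so it is at most $\tau_{ab}$. Now suppose $a=b$. A term is at most $\tau_{aa}$ unless it is $h_{ia}h_{aj'}$ with $i,j'\ne a$. This proves the claim.

It follows that, for nonnegative sequences $\phi,\psi$ determined before step $n$,
$$\mathbb E_n\sum_{a,b\in S}\phi_a\|T_{ab}\|\psi_b\lesssim\frac{\ell^2}{L^4n}|\phi||\psi|. \tag{14}$$
For the terms with $\omega$, use Cauchy–Schwarz, (13), and the bound
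$$\mathbb E_n\Big(\sum_{a\ne b\in S}\phi_a\psi_b\Big)^2\lesssim\frac{|\phi|^2|\psi|^2}{n}, \tag{15}$$
which follows from (5). For the terms with $\tau_{ab}$ and $a\ne b$, use (12) and (13). For $a=b$, use (5), (13), $\sum_iw_ih_{ai}^2\lesssim\ell^2$ and $\sum w_a\phi_a\psi_a\le|\phi||\psi|$.

Now take $\phi_a=\|G_{\alpha a}\|$ and $\psi_b=\|G_{b\beta}\|$. Then (14) bounds $\mathbb E_n\|D^1_{\alpha\beta}\|$, and (15) gives $\mathbb E_n\|D^0_{\alpha\beta}\|^2\lesssim L^{-4}n^{-1}|\phi|^2|\psi|^2$. By (5) and (12),
$$\|\mathbb E_nD^0_{\alpha\beta}-u^2q_nG_{\alpha*}G_{*\beta}\|\lesssim L^{-2}\Big(\frac1n\sum_aw_a^2\phi_a\psi_a+\frac{|\phi||\psi|}{n^{5/4}}\Big).$$
By (10), $\|D^0_{\alpha\beta}\|\lesssim\ell^2L^{-2}$ and $\|D^1_{\alpha\beta}\|\lesssim\ell^2L^{-4}$. These estimates and (10) prove (a). For (b), take $\alpha=\beta=j$ in the same estimates, sum against $w_j$, and use (G2) and (10) with the index $\bullet$.

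For (c), the pointwise bounds are immediate, and the second moment bound follows from (5). We have $\|\delta\|\lesssim L^{-2}\tau$ and
$$y_\alpha=u\sum_{a\in S}G_{\alpha a}+O\Big(L^{-3}\tau\sum_{a\in S}\phi_a\Big).$$
By (5) and (12), the first term has mean $up_nG_{\alpha*}+O(|\phi|/(Ln))$. By Cauchy–Schwarz and (13), the second has mean norm $O(\ell|\phi|L^{-3}n^{-1/2})$.

For (d), the bounds on $Y$ follow from (5) and (12). The logarithm is $-\sum_{k\ge1}\operatorname{tr}(JH)^k/k$, and $\operatorname{tr}JH=u^2Y$. For $k\ge2$, the trace has at most $m^{2k}$ terms $u^{2k}H_{a_1b_1}\cdots H_{a_kb_k}$, with $b_i\ne a_{i+1}$ cyclically. If two factors are off-diagonal, or two consecutive factors are diagonal, the product of the $H$ entries has norm at most $\omega^2$. The only other case is $k=2$ and a product $H_{ab}H_{jj}$ with $a,b,j$ distinct. These products have total mean norm $\lesssim n^{-3/2}\cdot\ell\sqrt n=\ell/n$. Summing over $k$ proves (d). ∎

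The initial empty state is good. Stop the process at the first state that is not good, if there is one. Every step actually made then satisfies Lemma 3 or (11). Below, sums run over these steps, and maxima run over all states reached, including the last.

**Lemma 4.** *With probability tending to one, all states are good. Moreover, $\max\|X-x\|=O_{\mathbb P}(\ell^2L^{-2})$, and*
$$U_2=\sum_{i,j}w_iw_j\max\|\Gamma_{ij}\|^2,\qquad U_1=\sum_jw_j\max\|\Gamma_{jj}\|$$
*satisfy $\mathbb EU_2\lesssim1$ and $\mathbb EU_1\lesssim L^{-1/2}$.*

*Proof.* A superscript $(n)$ indicates step $n$.

*Step 1: entries and rows.* Each entry of $\Gamma$ is the sum of three parts:

- its value at birth, which is an entry of some $y$ or some $\delta$;
- the martingale $\mathcal M=\sum_n(D-\mathbb E_nD)$;
- a drift, made of the terms $\mathbb E_nD$ and the kick.

For $\alpha,\beta\ne*$, the norms of the drift increments of $\Gamma_{\alpha\beta}$ add up to $O(\ell^2/L)$, by Lemma 3(a) and (11).

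Inequality (7) applies to $\mathcal M_{ij}$ and $\mathcal M_{i\bullet}$ with $b,v\lesssim\ell^2L^{-2}$. Each exceeds $1/2$ in norm with probability at most $2\exp(-cL^2/\ell^2)$, for some $c>0$. This is $o(N^{-2})$, because $N\asymp e^L$. Values at birth are $O(1/L)$. So with high probability $\max\|\Gamma_{ij}\|\le1$ for all $i,j$.

The birth values in row $i$ have squared $\bullet$-norm
$$O(\ell^2L^{-2})+\sum_{n>i}w_n\|y_i^{(n)}\|^2.$$
The terms of this sum are $O(L^{-2})$, and their conditional means add up to $O(\ell^2/L)$. By (7), the sum is at most 1 with probability $1-o(1/N)$. So with high probability $\max\|G_{i\bullet}\|\lesssim1$ for all $i$.

*Step 2: $U_2$ and $U_1$.* Use the same decomposition for $U_2$. By Lemma 3(c), the birth values contribute at most a constant times
$$\sum_n\big(w_n\mathbb E\|y^{(n)}_\bullet\|^2+w_n^2L^{-4}\big)\lesssim1$$
to $\mathbb EU_2$. The martingale contributes $O(1/L)$, by Doob's inequality for each entry and Lemma 3(a) with $\alpha=\beta=\bullet$. The drift contributes $O(\ell^4L^{-2})$, by Minkowski's inequality. Hence $\mathbb EU_2\lesssim1$.

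For $U_1$, use instead the martingales $\sum_n(D^0_{jj}-\mathbb E_nD^0_{jj})$. By Lemma 3(b) and the second inequality in (6), they contribute at most a constant times
$$L^{-3/2}\,\mathbb E\sum_jw_j\max\|G_{j\bullet}\|^2\lesssim L^{-3/2}(L+\mathbb EU_2)\lesssim L^{-1/2}.$$
The birth values, the terms $\mathbb E_nD^0_{jj}+D^1_{jj}$ and the kick contribute $O(\ell^2/L)$, by Lemma 3(b),(c) and (11). Hence $\mathbb EU_1\lesssim L^{-1/2}$.

*Step 3: weighted row sums.* At step $n$, the new value $G_{n*}$ is $y_*+w_n(1+\delta)$, and each older $G_{i*}$ increases by $D_{i*}+w_ny_i$. Let $\alpha$ be a node or $\bullet$. By Lemma 3, the conditional mean of $D_{\alpha*}+w_ny_\alpha$ is
$$(u^2q_nG_{**}+up_nw_n)\,G_{\alpha*},$$
up to errors whose norms add up to $O((\ell^2+\ell_\alpha)/L)$. By (G3), the norms of the coefficients in parentheses add up to $O(1)$. The kick multiplies $G_{\alpha*}$ by a bounded factor. The martingale part has $V\lesssim\ell_\alpha^2L^{-2}$.

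If $\alpha$ is a node, the starting value is $O(1)$ and the martingale increments are $O(1/L)$. By (7), the martingale exceeds $\ell^{1/2}$ with probability at most $2\exp(-c\ell^{1/2}L)=o(1/N)$. The discrete Gronwall inequality gives $\max\|G_{i*}\|\lesssim\ell^{1/2}$ for all $i$, with high probability.

If $\alpha=\bullet$, the vector of starting values has expected squared norm $\lesssim\sum w_n^3+\ell^2/L$. The martingale is $O_{\mathbb P}(1)$ by (6). Gronwall's inequality gives $\max\|G_{\bullet*}\|=O_{\mathbb P}(1)$.

*Step 4: the Riccati equation.* At step $n$, $G_{**}$ increases by $w_n^2(1+\delta)+2w_ny_*+D_{**}$. By Lemma 3 and (6), $X$ therefore increases by
$$\Psi_n(X)=u\Big(2mw_n^2+2p_nw_nX+\frac{q_n}{2m}X^2\Big),$$
plus errors whose partial sums are uniformly $O_{\mathbb P}(\ell^2L^{-2})$.

Let $\pi_n$ be one of the sequences (4). Let $\psi:[0,1]\to\mathcal A$ be bounded, zero at 0, and Lipschitz on each side of $t_{n_0}/L$, where it takes its right limit. Then, uniformly in $n\le N$,
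$$u\sum_{k\le n}\pi_k\,\psi(t_{k-1}/L)=z\int_0^{t_n/L}\psi(s)\,ds+O(L^{-2}). \tag{16}$$
For $\pi_k=t_k-t_{k-1}$ this is a Riemann sum, with error $\lesssim L^{-2}\sum w_k^4$. For the other choices, the differences $\pi_k-(t_k-t_{k-1})$ have tail sums $O(k^{-1/4})$. Summation by parts bounds the additional error by a constant times
$$\frac1L\Big(\frac1L\sum_kk^{-1/4}w_k^2+n_0^{-1/4}+\frac{n^{-1/4}t_n}L\Big)\lesssim L^{-2},$$
since $n_0\gtrsim e^{s_0L}$. This proves (16).

We have $2mw_n^2=\frac{m+1}2(t_n-t_{n-1})$. Applying (16) to $x$ and $x^2$ and using (3), we see that $x$ increases by $\Psi_n(x)$ at step $n$, with errors whose partial sums are $O(L^{-2})$. The kick applies the same map to $X$ and to $x$. On good states, the Lipschitz constants of this map and of the $\Psi_n$ add up to $O(1)$. Gronwall's inequality gives $\max\|X-x\|=O_{\mathbb P}(\ell^2L^{-2})$.

By Steps 1–4 and Markov's inequality, with high probability the last state reached satisfies (G1)–(G3). On this event the process is never stopped. ∎

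*Proof of Theorem 1.* On the event that all states are good, Lemma 2 and (11) give
$$Z^\theta=(1-\theta X_-)\exp\Big(\sum_n\log\det(I-JH)\Big),$$
where the subscript $-$ denotes the value just before the kick.

We replace each logarithm by $-u^2q_n\Gamma_{**}$, using Lemmas 3(d) and 4. The martingale error has root mean square $\lesssim L^{-2}(L\,\mathbb EU_2)^{1/2}$. The bias is $\lesssim L^{-2}(LU_1+\ell)$. The remainders have total mean $O(\ell^2L^{-3})$. The total error is therefore $O_{\mathbb P}(L^{-3/2})$.

Before step $n$ we have $2mu\Gamma_{**}=X-\frac{m+1}2ut_{n-1}$. By Lemma 4 and (16),
$$\sum_n\log\det(I-JH)=-\frac{m-1}2z\int_0^1x(s)\,ds+\frac{m^2-1}8z^2+O_{\mathbb P}(L^{-3/2}).$$
The equation for $f$ gives $f(1)=(1-\theta x_-)\exp\big(-\frac{m-1}2z\int_0^1(1+x)\,ds\big)$. Hence, uniformly for $|z-z_0|\le\epsilon$,
$$Z^\theta=f(1)\exp\Big(\frac{m-1}2z+\frac{m^2-1}8z^2\Big)+O_{\mathbb P}(L^{-3/2}). \tag{17}$$

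We now remove the kick. Apply (17) to two different admissible values of $\theta$ with the same $s_0$. Both $Z^\theta$ and $f(1)$ are affine in $\theta$, so (17) also holds near $z_0$ for $\theta=0$, whether or not that value is admissible. Thus
$$\det(I-zB/L)=F(z)+O_{\mathbb P}(L^{-3/2})$$
uniformly near $z_0$, and by compactness uniformly on any disc. By (8), we may replace $L$ by $\hat L$.

Finally, take a disc of radius strictly between $|\zeta_{k_0}|$ and $|\zeta_{k_0+1}|$. By Rouché's theorem, with high probability the determinant has exactly $2k_0+1$ zeros $z_k$ in it, all simple, and $z_k=\zeta_k+O_{\mathbb P}(L^{-3/2})$. The nonzero eigenvalues of $B$ are the numbers $\hat L/z$, where $z$ runs over the zeros of the determinant. The second statement follows. ∎

### Proof of Theorem 2

Let $\Delta_n$ be the number of edges inside $S_n$, so that $\Delta=\sum_{n\le N}\Delta_n$. Let $\Lambda_n$ be the sum of $w_aw_b$ over the edges $\{a,b\}$ among the first $n$ nodes.

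The increments $w_n\sum_{a\in S_n}w_a$ of $\Lambda_n$ are independent. By (5), their variances are $O(w_n^2/\sqrt n)$, which is summable, and their means are $\frac{m+1}{4m}p_nw_nt_{n-1}+O(w_n/n)$. Lemma 1, summation by parts and (6) give
$$\sup_n\Big|\Lambda_n-\frac{m+1}{16}t_n^2\Big|=O_{\mathbb P}(1).$$
By (5), $\mathbb E_n\Delta_n=q_n\Lambda_{n-1}(1+O(n^{-1/2}))$. Put $\kappa=m(m^2-1)/48$. Another summation by parts gives
$$\sum_{n\le N}\mathbb E_n\Delta_n=\kappa L^3+O_{\mathbb P}(L),\qquad\sum_{n\le N}(\mathbb E_n\Delta_n)^2=O_{\mathbb P}(1).$$

Next, take two different pairs $\{a,b\}$ and $\{a',b'\}$ of nodes smaller than $n$. By (5), both are edges with probability $O(\log^2n/\sqrt{aba'b'})$. Independently of this, their three or four endpoints $j$ all lie in $S_n$ with probability $O(\prod_jw_j/\sqrt n)$. Summing over the pairs gives
$$\mathbb E\,\Delta_n(\Delta_n-1)\lesssim n^{-3/2}\log^{10}n,$$
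which is summable.

The martingale $\sum_n(\Delta_n-\mathbb E_n\Delta_n)$ thus has bounded increments and predictable quadratic variation $\kappa L^3+O_{\mathbb P}(L)$. The martingale central limit theorem gives
$$\frac{\Delta-\kappa L^3}{\sqrt{\kappa L^3}}\rightsquigarrow N(0,1).$$
By (8), we may replace $L$ by $\hat L$. Since $6\kappa\hat L^3=\rho_m(\hat\nu+2)^3$, formula (1) gives $\hat\rho/\tilde\rho=(1+O(1/N))\,\Delta/(\kappa\hat L^3)$. This proves the first statement.

The second follows from $\rho_m^2/\kappa=48m(m-1)/(m+1)^5$ and
$$\Big(1+\frac2{\hat\nu}\Big)^3=1+\frac{12}{(m+1)\log N}+O_{\mathbb P}\big((\log N)^{-2}\big).\qquad∎$$

### Proof of Proposition 2

The coefficient of $z^j/j$ in $-\log\det(I-zB/\hat L)$ is $\operatorname{tr}B^j/\hat L^j$. By Theorem 1 and Cauchy's formula on a small circle, it converges in probability to the corresponding coefficient of $-\log F$. For $j\ge3$, Hadamard's factorization of $f_0$ shows that this coefficient is $\sum_k\zeta_k^{-j}$.

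The function $-\log f_0$ is the cumulant generating function of a geometric variable on $\{0,1,\dots\}$ with mean $(m-1)/2$. Its third and fourth cumulants give
$$\sum_k\zeta_k^{-3}=\frac{m(m^2-1)}8,\qquad\sum_k\zeta_k^{-4}=\frac{(m^2-1)(3m^2-1)}{48}.$$
Since $\hat L/\hat\nu\to2/(m+1)$ in probability, the result follows. ∎
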